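\documentclass[12pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Minimax Rates in a Latent Gaussian Process Model\\
for Binary Outcomes at Random Visit Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a trial for a relapsing disease, each patient contributes a sequence of
dependent binary outcomes. Xu and Ji (2014) model these as signs of a latent
Gaussian process and give a consistency theorem, without a rate, for the response
probability curve. We determine how far consistency can be improved in their
patient-level model. Suppose that each of $n$ patients is seen at $K\ge2$
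independent uniform times, the mean is H\"older of known order $s\ge2$, the
covariance is squared exponential or periodic with parameters in a compact set, and
the jitter $J\in[0,1]$ is known. We prove that the minimax $L^1$ error has order
$n^{-1/2}+N^{-s/(2s+1)}$, uniformly in $K$ and $J$, for an explicit effective sample
size $N$. Without jitter and for $K\le n$, we find $N\asymp nK^2\log K\log n$ in
place of the usual $nK$. The root-$n$ rate is then attainable exactly when
$K\gtrsim n^{1/(4s)}/\log n$, fewer visits than the square root of the usual
threshold $n^{1/(2s)}$. The lower bound holds when the covariance is known, and the
matching estimator does not need to know it. Under a margin condition, the same rate
governs estimation of the duration of remission and limits sequential monitoring
rules.
\end{abstract}

\section{Introduction}
\subsection{Background}

We study how accurately a response curve can be learned from repeated binary
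outcomes. In the latent Gaussian process (LGP) model of \citet{xu}, a patient is in
remission when a treatment mean $\mu(t)$ plus a patient-specific Gaussian process
exceeds a threshold. Their Theorem 1 asserts posterior consistency in $L^1$ for the
response probability $p(t)$. It concerns a nonparametric truth, irregular visit times
and a covariance without jitter. Its proof follows \citet{choi}: the patient index is
dropped, and the outcomes are treated as independent Bernoulli variables given $p$.
With $n$ patients, $K$ visits each and smoothness $s$, that reduction suggests the
rate $(nK)^{-s/(2s+1)}$. It does not show what is possible when the dependence within
a patient is retained.

The benchmark for dependent curves is due to \citet{cai}. For continuous responses
with measurement error at independent random times, the minimax rate for the mean is
\begin{equation}\label{eq:cy}
n^{-1/2}+(nK)^{-s/(2s+1)},
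\end{equation}
and the first term takes over at $K\asymp n^{1/(2s)}$; see also \citet{zhang}.
\citet{hall} apply smoothing to generalized longitudinal data with a latent Gaussian
process. More recently, \citet{patilea} prove a lower bound for sparse designs with
noise bounded away from zero. \citet{li} covers Bernoulli responses and obtains the
term in $nK$ from a submodel with independent outcomes. In these lower bounds every
visit carries fresh noise of fixed size. They do not apply to the LGP with vanishing
jitter, where nearby outcomes almost always agree.

The closest result of another kind concerns interval censoring. There each subject
changes state once and is inspected twice. If the inspections can be arbitrarily
close, the minimax rate improves from $n^{-1/3}$ to $(n\log n)^{-1/3}$
\citep{birge,gk}. Birg\'e attains it by weighting pairs of inspections inversely to
their distance, and we borrow this idea.

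We find the minimax rate of the LGP under uniform random visits, for $s\ge2$, as a
function of $n$, $K$ and the jitter together. The bounds match up to constants. The
rate reduces to \eqref{eq:cy} for fixed positive jitter. For $K=2$ and no jitter it
has the effective sample size $n\log n$ of interval censoring. As $K$ grows without
jitter, a further factor $K^2\log K$ appears. To our knowledge, neither this rate nor
its dependence on the jitter has been obtained before.

\subsection{Gaussian Process}

We use the two correlation functions considered by \citet{xu},
\begin{equation}\label{eq:cov}
\rho(t)=\exp(-r^2t^2)\qquad\text{and}\qquad
\rho(t)=\exp\{-r^2\sin^2(\pi t/\theta)\}.
\end{equation}
Fix $R_1\ge1$, and let $\cC$ consist of both families with
$r,\theta\in[1/R_1,R_1]$. The period $\theta$ may be shorter than the trial. The
likelihood of one patient is a $K$-dimensional orthant probability with a nearly
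singular covariance matrix. For the lower bound we avoid evaluating it. We reveal all
but three Gaussian coordinates to the statistician and use the convexity of the
resulting cells in $\mathbb R^3$.

\subsection{Motivating Examples}

Two informal examples explain the rate. They are not used in the proofs.

First, consider two visits a distance $\zeta$ apart, on a path whose slope is of order
one. Without jitter, their outcomes differ with probability about $\zeta$. Raising the
mean by $\kappa$ at one visit changes this probability by about $\kappa$, so the pair
carries information $\kappa^2/\zeta$. There are about $K^2$ pairs, and averaging
$1/\zeta$ produces a logarithm.

Second, consider a short remission, of length $v$. The path barely clears the
threshold, so it crosses with slope about $v$. A pair of visits on such a path carries
information $\kappa^2/(v\zeta)$. The other visits reveal that the remission is short
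as long as $v\gtrsim1/K$, and averaging $1/v$ produces a second logarithm, $\log K$.
Jitter erodes both logarithms, and they are gone once $J\ge1/K$.

Section \ref{sec:model} gives the model and the estimator. Section \ref{sec:rate}
states the lemmas and the main theorem, and Section \ref{sec:mon} applies them to
monitoring. Section \ref{sec:dis} discusses the scope of the results.

\section{Probability Model}\label{sec:model}
\subsection{Latent Gaussian Process}

Scale the trial period to $[0,1]$, absorb the threshold into the mean, and divide by
the standard deviation of the process. For $j=1,\dots,n$ and $k=1,\dots,K$ we observe
$(T_{jk},e_{jk})$, where
\begin{equation}\label{eq:model}
e_{jk}=I(Y_{jk}>0),\qquad Y_{jk}=\mu(T_{jk})+\tau_j(T_{jk})+J\xi_{jk}.
\end{equation}
The $T_{jk}$ are uniform on $[0,1]$, the $\xi_{jk}$ are standard normal, and the
$\tau_j$ are centered stationary Gaussian processes with covariance $\rho\in\cC$. All
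of these are independent. Throughout, $K\ge2$ and $J\in[0,1]$ is known. Both may
depend on $n$. The response probability is
\[
p_\mu(t)=\Phi\{\mu(t)/\sigma\},\qquad \sigma=(1+J^2)^{1/2}.
\]
We call one patient's times and outcomes a \emph{record}, and omit $j$ when discussing
a single record.

Fix $s\ge2$ and $R>0$. Let $\|\mu\|_s$ be the largest of the sup norms of
$\mu,\mu',\dots,\mu^{(\lceil s\rceil-1)}$ and the H\"older constant of the last
derivative with exponent $s+1-\lceil s\rceil$. The mean lies in
$\Sigma=\{\mu:\|\mu\|_s\le R\}$, so $\mu'$ is $R$-Lipschitz. Positive constants
$c,C,n_0$, and those implicit in $\asymp$, depend only on $s,R,R_1$. We always assume
$n\ge n_0$.

Define
\begin{equation}\label{eq:N}
N_0=\frac{nK^2}{1+KJ},\qquad L=\log\Big(3+\frac1{KJ+n^{-1}}\Big),\qquad
\Lambda=L\min(L,\log 2K),
\end{equation}
\begin{equation}\label{eq:rate}
N=N_0\Lambda,\qquad b=N^{-1/(2s+1)},\qquad
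\varepsilon_n=n^{-1/2}+N^{-s/(2s+1)}.
\end{equation}
Then $N_0\ge n$ and $1\le\Lambda\le\log^2(n+3)$. Call $(n,K,J)$ \emph{sparse} if
$KJ<1$ and $N_0<n^{1+1/(2s)}$. In that case $K^2/2<n^{1/(2s)}$, so
$N\ge nK^2/2>(K^2/2)^{2s+1}$. Hence, in the sparse case,
\begin{equation}\label{eq:sparse}
Kb\le(2b)^{1/2},\qquad n^{-1}\le b\le n^{-1/(2s+1)},\qquad
\Lambda\le C\log^2(1/b).
\end{equation}

\subsection{Estimation}\label{sec:est}

We estimate $p_\mu(t_0)$ for $t_0\le1/2$. For $t_0>1/2$, reverse time. Let $\chi$ be a
bounded kernel supported on $[0,1]$, with $\int\chi=1$ and $\int u^i\chi(u)\,du=0$ for
$1\le i<m_0=\lceil2s\rceil$. Put $\chi_\ell(t)=\ell^{-1}\chi\{(t-t_0)/\ell\}$. Split
the visit indices into fixed groups I, II and III. Groups II and III each have
$K'=\lceil K/3\rceil$ members, and group I may be empty.

Let $\tilde e(t)$ be the outcome at the group II visit nearest to $t$, and set
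\[
U_\ell=\int\chi_\ell(t)\tilde e(t)\,dt+
\frac1{K'}\sum_{k\in\mathrm{III}}\chi_\ell(T_k)\{e_k-\tilde e(T_k)\}.
\]
This is a split-sample form of the nearest-neighbor control variate of \citet{leluc},
applied within a patient. \citet{patilea} use such weights on pooled visit times. A
bar will denote the average over patients. Outside the sparse case, we take
$\hat p(t_0)=\bar U_\ell$ with $\ell=N_0^{-1/(2s+1)}$.

In the sparse case we add a correction that captures the two logarithms. Put
\[
\ell=b\Lambda,\qquad\psi=\chi_b-\chi_\ell,\qquad
z=\max\{(KJ)^{1/2},b^{1/100}\},\qquad v_0=1/(8R_1).
\]
Let $\cV$ be the set of numbers $2^{-i}v_0$, $i\ge0$, that are at least $\max(z,4/K)$.
For $v\in\cV$, select the group I visit of smallest index in each of the intervals
$[t_0+v,t_0+2v]$ and $[t_0+3v,t_0+4v]$. Let $A_v$ be the event that both visits exist
and their outcomes differ. Let $\zeta$ be the distance from $t_0$ to the nearest group
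II visit. Define
\[
w_1=1+\sum_{v\in\cV}\frac{I(A_v)}v,\qquad
w_2=\frac{I(K\zeta\le1)}{K\zeta+z},\qquad w=w_1w_2,
\]
\[
S=\frac w{K'}\sum_{k\in\mathrm{III}}\psi(T_k)\{e_k-\tilde e(t_0)\}.
\]
The factor $w_2$ favors close visits, as in \citet{birge}, and $w_1$ favors short
episodes.

Write $a=\mu+\tau$. A hypothetical extra visit at $t$ has latent value
$Y(t)=a(t)+J\xi_0$ and outcome $e(t)=I\{Y(t)>0\}$, where $\xi_0$ is a new independent
standard normal variable. Let
\[
\beta=\beta(\mu,\rho)=\E\{w\mid Y(t_0)=0\}.
\]
With the plug-in estimate $\hat\beta$ of Appendix A, our estimator in the sparse case
is $\hat p(t_0)=\bar U_\ell+\bar S/\hat\beta$.

\section{Minimax Rate}\label{sec:rate}

We state a definition, seven lemmas and the main theorem. Proofs are in Appendix B,
and the standard results that they quote are in Appendix C.

\begin{definition}
Let $d(t,u)=|t-u|$ for the first correlation function in \eqref{eq:cov}, and
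$d(t,u)=\mathrm{dist}(t-u,\theta\mathbb Z)$ for the second. Let
$\|\tau\|=\max_{0\le i\le2}\sup_{[-1,2]}|\tau^{(i)}|$. The Hellinger distance $H$
between densities $f$ and $g$ is given by $H^2=\int(f^{1/2}-g^{1/2})^2$.
\end{definition}

The first two lemmas collect the properties of the process that we need.

\begin{lemma}\label{lem:nd}
For $\rho\in\cC$ and $t,t',u\in[0,1]$,
\[
\Var\{\tau(u)\mid\tau(t)\}=1-\rho(u-t)^2\ge c\,d(u,t)^2,\qquad
\Var\{\tau(u)\mid\tau(t),\tau(t')\}\ge c\,d(u,t)^2d(u,t')^2.
\]
\end{lemma}

\begin{lemma}\label{lem:sb}
Let $M$ be $1+\|\tau\|$ plus the sum of at most four specified variables $|\xi_k|$.
Let $X_1,\dots,X_m$, $m\le3$, be jointly Gaussian with $(\tau,\xi)$, with arbitrary
means, and put $\sigma_i^2=\Var(X_i\mid X_1,\dots,X_{i-1})$. For $x_1,\dots,x_m>0$,
\[
\E\big[M^2I(|X_i|\le x_iM\text{ for all }i)\big]\le C\prod_i\min(1,x_i/\sigma_i).
\]
\end{lemma}

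The next three lemmas bound the information in a record. We begin with the effect of
moving one wall of a convex cell.

\begin{lemma}\label{lem:wall}
Let $\gamma$ be standard Gaussian measure on $\mathbb R^3$, $Q$ an open convex set, $y$
a nonconstant affine function, and $|\eta|\le\kappa$. Let $W\ge0$ be measurable on $Q$.
Suppose that for each $x\in Q$ there is a vector $u$ with $|u|\le1$,
$x\pm u\in\overline Q$ and $|y(x+u)-y(x)|\ge W(x)$. Then
\begin{multline*}
\sum_\pm\Big[\gamma\big(Q\cap\{\pm(y+\eta)>0\}\big)^{1/2}
-\gamma\big(Q\cap\{\pm y>0\}\big)^{1/2}\Big]^2\\
\le C\int_{Q\cap\{|y|\le\kappa\}}(1+|x|^2)\min\{1,\kappa/W(x)\}\,d\gamma(x).
\end{multline*}
\end{lemma}

For $\kappa>0$, put $L_\kappa=\log\{3+1/(KJ+K\kappa)\}$ and
$\Lambda_\kappa=L_\kappa\min(L_\kappa,\log2K)$.

\begin{lemma}\label{lem:one}
Let $KJ\le1$, $K\kappa\le1$ and $\mu,\nu\in\Sigma$. Consider a record with
$Y_k=\mu_k(T_k)+\tau(T_k)+J\xi_k$, where each $\mu_k$ is $\mu$ or $\nu$, the time
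$T_1=t$ is fixed, and $T_2,\dots,T_K$ are independent and uniform. If $Y_1$ is replaced
by $Y_1+\eta$ with $|\eta|\le\kappa$, the two laws of the record satisfy
$H^2\le CK\kappa^2\Lambda_\kappa$.
\end{lemma}

\begin{lemma}\label{lem:bump}
Let $\mu,\nu\in\Sigma$ agree outside an interval of length $b$, with
$\|\mu-\nu\|_\infty\le\kappa$. For a common $\rho\in\cC$, the two laws of a record
satisfy the following bounds.
\begin{enumerate}
\item[(a)] If $J>0$, then $H^2\le CKb\kappa^2/J$.
\item[(b)] If $KJ\le1$ and $K\kappa\le1$, then
$H^2\le CqK^2b\kappa^2\Lambda_\kappa+2(Kb)^{q+1}$ for every integer $q\ge1$.
\end{enumerate}
\end{lemma}

The last two lemmas concern the estimator. They hold uniformly over $\mu\in\Sigma$,
$\rho\in\cC$ and $t_0\in[0,1/2]$.

\begin{lemma}\label{lem:lin}
For $0<\ell\le1/2$, we have $\E U_\ell=\int\chi_\ell p_\mu=p_\mu(t_0)+O(\ell^s)$ and
$\Var(\bar U_\ell)\le C\{n^{-1}+(N_0\ell)^{-1}\}$.
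\end{lemma}

\begin{lemma}\label{lem:cor}
In the sparse case, let $\Delta=\int\psi p_\mu$. Then
\begin{enumerate}
\item[(a)] $\beta\ge c\Lambda$;
\item[(b)] $\E S^2\le C\Lambda/(K^2b)$;
\item[(c)] $|\E S-\beta\Delta|\le Cb^s$;
\item[(d)] $\hat\beta\ge c\Lambda$ and $\E(\hat\beta-\beta)^2\le Cb^{1/20}$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:main}
In model \eqref{eq:model}, let $s\ge2$, $n\ge n_0$, $K\ge2$ and $J\in[0,1]$, and define
$\varepsilon_n$ by \eqref{eq:N} and \eqref{eq:rate}.
\begin{enumerate}
\item[(a)] For every $\rho\in\cC$ and every estimator $\check p$, which may be
randomized and may use $\rho$,
\[
\sup_{\mu\in\Sigma}\Pr\Big\{\int_0^1|\check p(t)-p_\mu(t)|\,dt\ge c\varepsilon_n\Big\}
\ge\frac14.
\]
\item[(b)] The estimator of Section \ref{sec:est}, which does not use $\rho$, satisfies
\[
\sup_{\rho\in\cC}\ \sup_{\mu\in\Sigma}\ \sup_{t\in[0,1]}
\E\{\hat p(t)-p_\mu(t)\}^2\le C\varepsilon_n^2.
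\]
\end{enumerate}
In particular, the minimax expected $L^1$ error has exact order $\varepsilon_n$.
\end{theorem}

A draw from a posterior is a randomized estimator. Part (a) therefore shows that no
prior yields contraction at a rate $o(\varepsilon_n)$ uniformly over $\Sigma$. For
$2\le K\le n$, the effective sample size has the following special cases.
\begin{center}
\begin{tabular}{ll}
\hline
Jitter & Order of $N$\\
\hline
$K^{-1}\le J\le1$ & $nK/J$\\
$K^{-2}\le J\le K^{-1}$ & $nK^2\log^2\{3/(KJ)\}$\\
$(nK)^{-1}\le J\le K^{-2}$ & $nK^2\log K\,\log\{3/(KJ)\}$\\
$0\le J\le(nK)^{-1}$ & $nK^2\log K\,\log n$\\
\hline
\end{tabular}
\end{center}
The root-$n$ rate is attainable if and only if $N\gtrsim n^{1+1/(2s)}$. For fixed $J>0$
this means $K\gtrsim n^{1/(2s)}$. For $J=0$ it means $K\gtrsim n^{1/(4s)}/\log n$.

\section{Trial Monitoring Rules}\label{sec:mon}

\citet{xu} compare arms through the duration of disease remission,
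$D(\mu)=\Leb\{t:\mu(t)>0\}$. Arm 2 is superior if its duration $D_2$ exceeds that of
arm 1, $D_1$, by more than a margin $\delta$. Since $D$ is discontinuous at $\mu=0$,
some restriction on the mean is needed. Fix $R_2\ge8/R$ and impose the margin condition
\[
\Sigma_0=\big\{\mu\in\Sigma:\Leb\{t:|\mu(t)|\le u\}\le R_2u\text{ for all }u>0\big\}.
\]
In this section, constants may also depend on $R_2$.

Both arms follow \eqref{eq:model} with the same $K,J,\rho$. A \emph{monitoring rule}
enrolls patients in order and may stop at any time with the verdict ``superior'' or
``not superior''. It may be randomized, and it uses only data from patients already
enrolled. Rules based on posterior probability boundaries are examples. A rule
\emph{resolves} $x>0$ if its probability of a wrong verdict is at most $1/10$ whenever
both means lie in $\Sigma_0$ and $|D_2-D_1-\delta|\ge x$.

\begin{theorem}\label{thm:mon}
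Assume the conditions of Theorem \ref{thm:main}, and let $\rho\in\cC$ and
$\delta\in[0,1/4]$.
\begin{enumerate}
\item[(a)] With $n$ records from one arm,
$\inf_{\hat D}\sup_{\mu\in\Sigma_0}\E|\hat D-D(\mu)|\asymp\varepsilon_n$.
\item[(b)] Some rule that always stops with $n$ patients per arm resolves
$C\varepsilon_n$.
\item[(c)] If a rule resolves $c\varepsilon_n$, there are means in $\Sigma_0$ with
$D_2-D_1\le\delta-c\varepsilon_n$ under which its probability of stopping with at most
$n$ patients per arm is below $1/2$.
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:dis}

Dependence within a patient has two effects in the LGP. It imposes the floor
$n^{-1/2}$. Above that floor, and for small jitter, it makes a record more informative
than $K$ independent Bernoulli outcomes. The jitter is therefore a substantive
modeling choice. \citet{xu} include it in their model and omit it in their theory, and
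for $s=2$ this difference changes the number of visits needed for root-$n$ accuracy from
order $n^{1/4}$ to order $n^{1/8}/\log n$.

Our results concern a nonparametric mean and independent uniform visit times. They do
not cover a common weekly schedule, and the term $N^{-s/(2s+1)}$ is not claimed for
polynomial means of bounded degree. The estimator is built to show that the lower bound
is sharp, and we make no claim about its performance in small trials. Sharp constants,
smoothness below two, and adaptation to unknown $s$ or $J$ are not treated.

\section*{Appendix A: Estimation Details}

Let $p_2(t,u)=\E(e_1e_2\mid T_1=t,T_2=u)$, which depends on $(\mu,\rho)$. Divide
$[0,1]^2$ into $\lceil n^{1/6}\rceil^2$ equal squares. On a square $B$, estimate
$p_\mu(t)$ and $p_2(t,u)$ by the averages over patients of
\[
e_1I\{(T_1,T_2)\in B\}/\Leb(B)\qquad\text{and}\qquad
e_1e_2I\{(T_1,T_2)\in B\}/\Leb(B).
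\]
Measure the distance between two pairs of functions by the sum of the sup norm
distances. The pairs $(p_\mu,p_2)$ are uniformly Lipschitz (see B.7), so there is a
finite subset of $\Sigma\times\cC$ whose pairs are $n^{-1}$-dense among them. Let
$(\hat\mu,\hat\rho)$ be the member of this subset whose pair is closest to the two
histograms. Set $\hat\beta=\beta(\hat\mu,\hat\rho)$.

\section*{Appendix B: Proofs of Lemmas and Main Theorems}

We use two facts repeatedly. If $T$ is uniform, then $d(t,T)$ has a density on $[0,1]$
bounded by $C$. Also, conditioning on more variables reduces a Gaussian conditional
variance. The lower bounds of Lemma \ref{lem:nd} therefore remain valid for latent
values that include jitter.

\subsection*{B.1: Proof of Lemma \ref{lem:nd}}
\begin{proof}
The first inequality follows directly from \eqref{eq:cov}. For the second, expand
$\tau=\sum_iZ_if_i$ with independent standard normal $Z_i$. In the squared exponential
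case, $f_i(x)=\{(2r^2)^i/i!\}^{1/2}x^i\exp(-r^2x^2)$. In the periodic case,
$\rho(x)=\exp(-r^2/2)\exp\{(r^2/2)\cos(2\pi x/\theta)\}$ has Fourier coefficients of
orders 0 and 1 bounded below. So the first three $f_i$ can be taken to be $1$,
$\cos(2\pi x/\theta)$ and $\sin(2\pi x/\theta)$ times factors bounded below. In the two
cases, respectively, put
\[
g(x)=(x-t)(x-t')\exp(-r^2x^2),\qquad
g(x)=\sin\{\pi(x-t)/\theta\}\sin\{\pi(x-t')/\theta\}.
\]
Then $g$ is a combination of the first three $f_i$ with bounded coefficients. The same
combination $X$ of the $Z_i$ has $\Var X\le C$ and $\Cov\{\tau(x),X\}=g(x)$. Since
$g(t)=g(t')=0$, the variable $X$ is independent of $(\tau(t),\tau(t'))$. By the
Cauchy--Schwarz inequality, the conditional variance is at least
$g(u)^2/\Var X\ge c\,d(u,t)^2d(u,t')^2$.
\end{proof}

\subsection*{B.2: Proof of Lemma \ref{lem:sb}}
\begin{proof}
Discard every $X_i$ with $x_i>\sigma_i$. This can only increase the remaining
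conditional variances. It therefore suffices to prove the bound
$C\prod_i(x_i/\sigma_i)$ for a nondegenerate vector $X$. Write $X=\E X+BZ$, where $Z$ is
standard normal and $|\det B|=\prod_i\sigma_i$.

Regress $(\tau,\xi)$ on $Z$, and let $M_0$ be $M$ evaluated at the residual. Then $M_0$
is independent of $Z$. The regression coefficients of $\tau,\tau',\tau''$ and $\xi_k$ are
bounded by their standard deviations, so $|M-M_0|\le C|Z|$. By Sobolev's inequality,
every moment of $M$ is bounded uniformly over $\cC$. The same then holds for $M_0$.

If $M\ge j$, then $M_0\ge j/2$ or $|Z|\ge cj$. Bounding the density of $Z$ in each case
gives
\[
\Pr\{j\le M<j+1,\ |X_i|\le x_iM\text{ for all }i\}
\le Cj^3\{\Pr(M_0\ge j/2)+\exp(-cj^2)\}\prod_i\frac{x_i}{\sigma_i}.
\]
Multiply by $(j+1)^2$ and sum over $j\ge1$.
\end{proof}

\subsection*{B.3: Proof of Lemma \ref{lem:wall}}
\begin{proof}
Changing the signs of $y$ and $\eta$ if necessary, assume $\eta>0$. Put
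$Q_1=Q\cap\{y>-\eta\}$ and $Q_0=Q\cap\{-\eta<y\le0\}$. We may assume $\gamma(Q_0)>0$.
The term with the plus sign is at most $\gamma(Q_0)^2/\gamma(Q_1)$.

Take $x\in Q_0$ with $W(x)>\eta$. There is $x^*\in\overline Q$ with $|x^*|\le|x|+1$ and
$y(x^*)+\eta>W(x)$. Put $\lambda=\eta/W(x)<1$. The map
$x'\mapsto(1-\lambda)x'+\lambda x^*$ sends $Q_1$ into $Q_1\setminus Q_0$, and
$|(1-\lambda)x'+\lambda x^*|^2\le|x'|^2+\lambda|x^*|^2$. Hence
\[
\gamma(Q_1\setminus Q_0)\ge(1-\lambda)^3\exp(-\lambda|x^*|^2/2)\,\gamma(Q_1),
\]
and so
\[
\gamma(Q_0)/\gamma(Q_1)\le C(1+|x|^2)\min\{1,\eta/W(x)\}.
\]
The last inequality is trivial when $W(x)\le\eta$. Integrate it over $x\in Q_0$ to bound
the term with the plus sign. For the other term, replace $y$ by $-y-\eta$. This leaves
$Q_0$ unchanged up to a null set.
\end{proof}

\subsection*{B.4: Proof of Lemma \ref{lem:one}}
\begin{proof}
\emph{Reduction to three dimensions.} For $k\ge2$ put $d_k=d(t,T_k)$. Let $k_*$ minimize
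$d_k$, and put $\rho_*=\rho(T_{k_*}-t)$. By Lemma \ref{lem:nd},
$\sigma_*=(1-\rho_*^2)^{1/2}\ge c_1d_{k_*}$ for a constant $c_1\in(0,1]$. Given the
times, the vector
\[
Z=\big(\xi_1,\ \tau(t),\ \{\tau(T_{k_*})-\rho_*\tau(t)\}/\sigma_*\big)
\]
is standard normal. Let $M=1+\|\tau\|+|\xi_1|$. We have $|Z|\le CM$, because
$|\tau(T_{k_*})-\tau(t)|\le\|\tau\|d_{k_*}$ and $1-\rho_*\le Cd_{k_*}$.

Regression on $Z$ gives $Y_k=Y_k^\circ+\alpha_k\cdot Z$, with $Y^\circ$ independent of
$Z$ given the times. Here $Y_1^\circ=\mu_1(t)$, $\alpha_1=(J,1,0)$ and
$\alpha_{k_*}=(0,\rho_*,\sigma_*)$. For every $k\ge2$, the vector $\alpha_k$ has first
coordinate zero and length in $(0,1]$. Revealing $Y_2^\circ,\dots,Y_K^\circ$ can only
increase $H$. Given these variables and the times, the signs of $Y_2,\dots,Y_K$ divide
$\mathbb R^3$, up to a null set, into open convex cells. Put
\[
G=\min\{1,|Y_k|:k\ge2\},\qquad G_*=\min\{1,|Y_k|:k\ge2,\ k\ne k_*\}.
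\]
Moving $Z$ by plus or minus any of
\[
(1,0,0),\qquad(0,G,0),\qquad G_*\,(0,\sigma_*,-\rho_*)
\]
keeps it in the closure of its cell. The last move leaves $Y_{k_*}$ fixed. The three
moves change $Y_1$ by $J$, $G$ and $\sigma_*G_*$. So Lemma \ref{lem:wall} applies to
every cell with
\[
W=\max(J,\ G,\ c_1d_{k_*}G_*).
\]
Define the measure $P^*(B)=\kappa^{-1}\E\{M^2I(|Y_1|\le\kappa)I(B)\}$. Its mass is at
most $C$ by Lemma \ref{lem:sb}. Summing over cells and averaging gives
\begin{equation}\label{eq:int}
H^2\le C\kappa\int\min(1,\kappa/W)\,dP^*
=C\kappa^2\int_{\max(\kappa,J)}^\infty P^*(W\le u)\,\frac{du}{u^2}.
\end{equation}
We will show that, for $0<u\le1/K$,
\begin{equation}\label{eq:W}
P^*(W\le u)\le CKu\,\min\big[\log2K,\ \log\{3/(Ku)\}\big].
\end{equation}
The range $u\le1/K$ then contributes at most $CK\Lambda_\kappa$ to the last integral in
\eqref{eq:int}. The range $u>1/K$ contributes at most $CK$, and the lemma follows.

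\emph{First bound in \eqref{eq:W}.} By Lemmas \ref{lem:nd} and \ref{lem:sb},
conditionally on the times and for distinct $k,i\ge2$,
\begin{equation}\label{eq:two}
P^*(|Y_k|\le u)\le C\min\Big(1,\frac u{d_k}\Big),\qquad
P^*(|Y_k|\le u,\ |Y_i|\le u')\le
\frac{Cu}{d_k}\Big\{\frac{u'}{d_i\,d(T_i,T_k)}\Big\}^{1/4}.
\end{equation}
The second inequality uses $\min(1,x)\le x^{1/4}$. If $W\le u$, then $|Y_k|\le u$ for
some $k\ge2$. Put $u_1=K^4u/c_1$. There are three cases.
\begin{enumerate}
\item[(i)] $k\ne k_*$. Given $T_k$, this has probability at most $\min(1,CKd_k)$. After
summing over $k$, the contribution is at most
$CK\int_0^1\min(1,Kx)(u/x)\,dx\le CKu\log2K$.
\item[(ii)] $k=k_*$ and $d_k\le u_1$. The contribution is at most
$CK\int_0^{u_1}\min(1,u/x)\,dx\le CKu\log2K$.
\item[(iii)] $k=k_*$ and $d_k>u_1$. Then $G_*\le u/(c_1d_k)<1$, so
$|Y_i|\le u/(c_1d_k)$ for some $i\ne1,k$. By the Cauchy--Schwarz inequality,
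$\E[\{d_i\,d(T_i,T_k)\}^{-1/4}\mid T_k]\le C$. After summing \eqref{eq:two} over $k$ and
$i$, the contribution is at most $CK^2\int_{u_1}^\infty(u/x)^{5/4}dx\le CKu$.
\end{enumerate}

\emph{Second bound in \eqref{eq:W}.} Put $x=Ku$. We may assume that $x$ is below a small
constant, since $P^*$ has bounded mass. It suffices to bound $P^*(G\le u)$. By
\eqref{eq:two}, visits with $d_k>x$ contribute at most $Cx\log(3/x)$.

The set $\{t'\in[0,1]:d(t,t')\le x\}$ is a union of at most $C$ intervals of length at
most $2x$. Fix one such interval $B$, a point $t_B\in B$, and $f\in\{\mu,\nu\}$. Put
$V=f'(t_B)+\tau'(t_B)$. Then $\Var V=-\rho''(0)\ge c$ and
$|\Cov(V,Y_1)|=|\rho'(t_B-t)|\le Cx$. So $\Var(V\mid Y_1)\ge c$, and Lemma \ref{lem:sb}
gives $P^*(|V|\le yM)\le C\min(1,y)$ for $y>0$.

On $B$, the derivative of $f+\tau$ differs from $V$ by at most $C_1Mx$ for a constant
$C_1$. If $|V|>2C_1Mx$, then $f+\tau$ is monotone on $B$ with absolute slope at least
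$|V|/2$. Given $(\tau,\xi)$, a visit with $\mu_k=f$ then satisfies $T_k\in B$ and
$|Y_k|\le u$ with probability at most $4u/|V|$. Whatever the value of $V$, the
conditional probability that some visit does so is therefore at most $C\min(1,Mx/|V|)$.
The density of $P^*$ depends only on $(\tau,\xi)$, so this event has $P^*$-measure at most
\[
C\int_0^1P^*(|V|\le Mx/y)\,dy\le C\int_0^1\min(1,x/y)\,dy\le Cx\log(3/x).
\]
Summing over the boundedly many pairs $(B,f)$ proves \eqref{eq:W}.
\end{proof}

\subsection*{B.5: Proof of Lemma \ref{lem:bump}}
\begin{proof}
(a) Reveal $\tau$. The $K$ pairs $(T_k,e_k)$ are then independent. Put $f=\Phi^{1/2}$, so
that $\int(f')^2<\infty$. At a time $t$, the squared Hellinger distance between the two
outcomes is
\[
\sum_\pm\big[f\{\pm(X+\eta)\}-f(\pm X)\big]^2,\qquad
X=\frac{\mu(t)+\tau(t)}J,\quad\eta=\frac{\nu(t)-\mu(t)}J.
\]
The density of $X$ is at most $J$, and
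$\int\{f(x+\eta)-f(x)\}^2dx\le\eta^2\int(f')^2$. So the expected value is at most
$C\kappa^2/J$. Integrate over the interval and sum over the visits.

(b) Given the times, change the mean from $\mu$ to $\nu$ one index at a time. Let $H_k$ be
the conditional Hellinger distance at step $k$. It vanishes unless $T_k$ lies in the
interval, so Lemma \ref{lem:one} gives $\E H_k^2\le CbK\kappa^2\Lambda_\kappa$. If at most
$q$ visits lie in the interval, the total conditional squared distance is at most
$q\sum_kH_k^2$. More than $q$ visits lie there with probability at most $(Kb)^{q+1}$, and
a squared Hellinger distance never exceeds 2.
\end{proof}

\subsection*{B.6: Proof of Lemma \ref{lem:lin}}
\begin{proof}
Given $\tau$ and the group II data, the summands in $U_\ell$ are independent and
identically distributed. Averaging over their times cancels the term
$\int\chi_\ell\tilde e$, so $\E U_\ell=\int\chi_\ell p_\mu$. The bias bound follows from
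$\|p_\mu\|_s\le C$ and the vanishing moments of $\chi$.

If visits at fixed times $t,t'$ have different outcomes, then $|a(t)|\le CM(|t-t'|+J)$,
where $M$ includes their two jitter variables. By Lemma \ref{lem:sb},
\begin{equation}\label{eq:cross}
\Pr(\text{the outcomes at }t\text{ and }t'\text{ differ})\le C(|t-t'|+J).
\end{equation}
The nearest group II visit is at expected distance at most $C/K$. Hence
$\Pr\{e(t)\ne\tilde e(t)\}\le C(K^{-1}+J)$. The conditional mean of $U_\ell$ is bounded by
$\int|\chi|$, and its expected conditional variance is at most
$C(K^{-1}+J)/(K\ell)=Cn/(N_0\ell)$. Divide by $n$.
\end{proof}

\subsection*{B.7: Proof of Lemma \ref{lem:cor}}
\begin{proof}
By \eqref{eq:sparse} and the definitions,
\begin{equation}\label{eq:z}
K\ell\le z<1,\qquad KJ\le z^2,\qquad\log(3/z)\asymp L,\qquad
1+|\cV|\asymp\min(L,\log2K).
\end{equation}
Every $v\in\cV$ satisfies $J\le v^2$ and $\ell\le1/K\le v/4$. On $[t_0,t_0+4v_0]$, the
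distance $d$ is the ordinary distance. The density of $K\zeta$ is bounded above on $[0,1]$
and bounded below on $[0,1/2]$, so $\E w_2\asymp L$. The variable $w_2$ is independent of
$\tau$, $\xi_0$ and the group I data.

(a) It suffices to show that $\Pr\{A_v\mid Y(t_0)=0\}\ge cv$ for $v\in\cV$. If $\cV$ is
nonempty, then $K\ge32$ and group I has at least $K/4$ members. Since $Kv\ge4$, both
selected visits exist with probability at least $1-2\exp(-1)$. Fix their times, and call
their latent values $Y$ and $Y'$.

The increments $Y-Y(t_0)$ and $Y'-Y(t_0)$ have means and standard deviations $O(v)$. Given
$Y(t_0)=0$, the same is therefore true of $Y$ and $Y'$. By Lemma \ref{lem:nd}, the
conditional standard deviation of $Y$ is at least $cv$, and conditionally
\[
Y'=\alpha+\lambda Y+\varsigma Z,\qquad|\lambda|\le C,\quad\varsigma\ge cv^2,
\]
with $Z$ standard normal and independent of $Y$. If $\alpha\ge0$, the event
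$\{-v^2<Y<0,\ Z>C_2\}$ forces $Y'>0$ for a large constant $C_2$. It has probability at least
$cv$. If $\alpha<0$, use $\{0<Y<v^2,\ Z<-C_2\}$.

(b) Fix $t\in[t_0,t_0+\ell]$ and the times in groups I and II, with $K\zeta\le1$. Let $t'$ be
the group II time nearest to $t_0$, and put $h=(K\zeta+z)/K$. By \eqref{eq:z}, for every
$v\in\cV$,
\[
|t-t'|\le h,\qquad J\le vh,\qquad t,t'\in[t_0-v/4,t_0+v/4].
\]
Suppose that $A_v$ occurs and $e(t)\ne\tilde e(t_0)$. Let $M$ include the four jitter
variables involved. Between two visits with different outcomes there is a point where
$|a|\le JM$. We thus have two such points, at least $3v/4$ apart. By the mean value theorem,
$|a'|\le3JM/v\le3vM$ somewhere between them. Since $a'$ is $CM$-Lipschitz, $|a'|\le CvM$ on
$[t_0-v/4,t_0+4v]\cap[0,1]$. In particular,
\[
|a'(t)|\le CvM,\qquad|a(t)|\le JM+CvM|t-t'|\le CvhM.
\]
The variables $a(t)$ and $a'(t)$ are independent, with variances bounded below. By Lemma
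\ref{lem:sb}, the event has probability at most $Cv^2h$.

Whether or not $\cV$ is empty, $|t-t'|+J\le2h$, so \eqref{eq:cross} gives
$\Pr\{e(t)\ne\tilde e(t_0)\}\le Ch$. The scales are geometric, so
$w_1^2\le C\{1+\sum_vI(A_v)/v^2\}$. Since $w_2^2h=w_2/K$, averaging over the times gives
\[
\E\big[w^2I\{e(t)\ne\tilde e(t_0)\}\big]\le C(1+|\cV|)\,\E w_2/K\le C\Lambda/K.
\]
The summands in $S$ are independent given $\tau$ and groups I and II. Hence
\[
\E S^2\le\Big\{\frac1{K'}\int\psi^2+\Big(\int|\psi|\Big)^2\Big\}\frac{C\Lambda}K
\le\frac{C\Lambda}{K^2b},
\]
where the last step uses $Kb\le1$.

(c) We first record a bound for a trivariate normal law whose covariance matrix has smallest
eigenvalue at least $\lambda\in(0,1]$. By the identity in Appendix C, an $i$th order
derivative of its density in the mean and covariance is a constant multiple of a spatial
derivative of order at most $2i$. Standardizing shows that the latter has $L^1$ norm at most
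$C_i\lambda^{-i}$. Thus the $i$th order derivatives of the probability of any fixed set are at
most $C_i\lambda^{-i}$.

Since $\int\psi=0$,
\[
\E S=\int\psi(t)F\{t,\mu(t)\}\,dt,\qquad F(t,y)=\E\big[wI\{y+\tau(t)+J\xi_0>0\}\big].
\]
We have $F=\E w_2\,\{\Phi(y/\sigma)+\sum_vv^{-1}\E\pi_v\}$, where $\pi_v(t,y)$ is the
probability of $A_v\cap\{y+\tau(t)+J\xi_0>0\}$ given the group I times. Either $\pi_v$
vanishes, or it is the probability of a union of two orthants under a trivariate normal law.
For $t\in[t_0,t_0+\ell]$, the covariance matrix of that law has bounded entries and, by Lemma
\ref{lem:nd}, determinant at least $cv^6$. Its smallest eigenvalue is therefore at least
$cz^6$. It depends on $t$ only through $\rho$, whose derivatives are bounded, and the mean
vector is affine in $y$ and free of $t$. Also $w_2(1+\sum_v1/v)\le3z^{-2}$. It follows that
\begin{equation}\label{eq:F}
\text{every $i$th order partial derivative of $F$ is at most }C_iz^{-2-6i}
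\text{ in absolute value.}
\end{equation}
Conditioning on $Y(t_0)$ gives, with $\phi=\Phi'$,
\begin{equation}\label{eq:beta}
\partial_yF\{t_0,\mu(t_0)\}=\beta\,\sigma^{-1}\phi\{\mu(t_0)/\sigma\}.
\end{equation}
Put $F_0(t,y)=F(t,y)-\beta\Phi(y/\sigma)$. Since $\beta\le3z^{-2}$, this function also
satisfies \eqref{eq:F}. Moreover $\partial_yF_0\{t_0,\mu(t_0)\}=0$, and
\[
\E S-\beta\Delta=\int\psi(t)F_0\{t,\mu(t)\}\,dt.
\]
Let $\bar\mu$ be the Taylor polynomial of $\mu$ at $t_0$ of degree $\lceil s\rceil-1$. On
$[t_0,t_0+\ell]$ we have $|\mu-\bar\mu|\le C\ell^s$. Between the graphs of these two functions,
$|\partial_yF_0|\le Cz^{-14}\ell$. Replacing $\mu(t)$ by $\bar\mu(t)$ in the last integral
therefore costs at most $Cz^{-14}\ell^{s+1}$. The function $t\mapsto F_0\{t,\bar\mu(t)\}$ has
$m_0$th derivative at most $Cz^{-2-6m_0}$, and $\psi$ annihilates polynomials of degree below
$m_0$. Hence
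\[
|\E S-\beta\Delta|\le Cz^{-14}\ell^{s+1}+Cz^{-2}(\ell z^{-6})^{m_0}
\le Cb^{s+0.86}\Lambda^{s+1}+Cb^{0.94m_0-0.02}\Lambda^{m_0}\le Cb^s,
\]
by \eqref{eq:sparse} and $m_0\ge2s$.

(d) Since $(\hat\mu,\hat\rho)\in\Sigma\times\cC$, part (a) gives $\hat\beta\ge c\Lambda$. Join the
trivariate means and covariance matrices under $(\mu,\rho)$ and $(\hat\mu,\hat\rho)$ by line
segments. The eigenvalue bound holds along each segment. So \eqref{eq:beta} and the bound on
second derivatives in (c) give
\begin{equation}\label{eq:lip}
|\hat\beta-\beta|\le Cz^{-14}\Big\{\|\hat\mu-\mu\|_\infty+
\sup_{0<u\le4v_0}|\hat\rho(u)-\rho(u)|\Big\}.
\end{equation}

Moving a visit from $t$ to $t'$, with its jitter held fixed, changes its outcome only if its
latent value is at most $CM|t-t'|$ in absolute value. By Lemma \ref{lem:sb}, $p_2$ is
$C$-Lipschitz, as is $p_\mu$. Each histogram in Appendix A therefore has squared bias at most
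$Cn^{-1/3}$. The sum of its variances over all squares is also at most $Cn^{-1/3}$. Let $\mathcal E$
be the distance between the pairs $(p_\mu,p_2)$ under $(\hat\mu,\hat\rho)$ and under $(\mu,\rho)$.
The triangle inequality gives $\E\mathcal E^2\le Cn^{-1/3}$. Since both means are bounded by $R$,
we have $\|\hat\mu-\mu\|_\infty\le C\mathcal E$.

For $0<u\le4v_0$, we have $p_2(0,u)=\Phi_2\{x,y;\rho(u)/\sigma^2\}$, where $x=\mu(0)/\sigma$,
$y=\mu(u)/\sigma$, and $\Phi_2(\cdot,\cdot\,;\varrho)$ is the standard bivariate normal
distribution function with correlation $\varrho$. This function is 1-Lipschitz in each of $x$ and
$y$, and by Appendix C,
\[
\partial_\varrho\Phi_2(x,y;\varrho)=\frac1{2\pi(1-\varrho^2)^{1/2}}
\exp\Big\{-\frac{(x-y)^2}{2(1-\varrho^2)}-\frac{xy}{1+\varrho}\Big\}.
\]
For $\varrho$ between $\rho(u)/\sigma^2$ and $\hat\rho(u)/\sigma^2$, we have $\varrho>0$ and
$1-\varrho^2\ge cu^2\ge c(x-y)^2$. So the derivative is at least $c$, and
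$|\hat\rho(u)-\rho(u)|\le C\mathcal E$. Now \eqref{eq:lip} and $b\ge n^{-1}$ give
\[
\E(\hat\beta-\beta)^2\le Cz^{-28}n^{-1/3}\le Cb^{1/3-0.28}\le Cb^{1/20}.\qedhere
\]
\end{proof}

\subsection*{B.8: Proof of Theorem \ref{thm:main}}
\begin{proof}
(a) Let $c_0>0$ be a small constant, and put $\mu_0(t)=R(t-1/2)/2$.

\emph{Case 1: $b^s\le n^{-1/2}$.} Put $\kappa=c_0n^{-1/2}$ and $h(t)=\kappa\rho(t-1/2)$, so that
$\|h\|_s\le R/4$. The process $\tau(t)-\rho(t-1/2)\tau(1/2)$ is independent of $\tau(1/2)$. Adding
$h$ to $\tau$ is therefore the same as shifting one standard normal coordinate by $\kappa$. The laws
of a record under $\mu_0$ and $\mu_0+h$ thus satisfy $nH^2\le n\kappa^2/4\le1/16$, and the laws of
the samples are within $1/4$ in total variation. The two response curves are at least $c\kappa$ apart
in $L^1$. Assouad's lemma with $m=1$, applied to the curve nearer to $\check p$, proves the claim.

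\emph{Case 2: $b^s>n^{-1/2}$.} Put $\kappa=c_0b^s$. We claim that every pair $\mu,\nu$ as in Lemma
\ref{lem:bump} satisfies
\begin{equation}\label{eq:small}
nH^2\le1/16.
\end{equation}
If $KJ\ge1$, then $nK/J\le2N$, and part (a) of that lemma gives $nH^2\le CNb\kappa^2=Cc_0^2$. If
$KJ<1$, we are in the sparse case, because $N_0\le N<n^{1+1/(2s)}$. For large $n$ we have
$n^{-1}\le K\kappa\le1$, so $\Lambda_\kappa\le\Lambda$. Part (b) with $q=\lceil8s+4\rceil$ and
\eqref{eq:sparse} give $nH^2\le Cc_0^2+C/n$. Choosing $c_0$ and then $n_0$ proves \eqref{eq:small}.

Fix a smooth function $g$ supported in $(0,1)$, with $0\le g\le1$ and $g(1/2)=1$. For
$m=\lfloor1/b\rfloor$ and $\omega\in\{0,1\}^m$, put
\[
\mu_\omega(t)=\kappa\sum_{i=1}^m\omega_i\,g(t/b-i+1).
\]
These functions lie in $\Sigma$ when $c_0$ is small. Let $\hat\omega$ index the curve $p_{\mu_\omega}$
nearest to $\check p$ in $L^1$, and let $\mathrm{Ham}$ be the number of coordinates in which
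$\hat\omega$ and the true $\omega$ differ. By \eqref{eq:small} and Assouad's lemma,
$\E\,\mathrm{Ham}\ge3m/8$ for some $\omega$. Since $\mathrm{Ham}\le m$, it follows that
$\Pr(\mathrm{Ham}\ge m/8)\ge1/4$. On that event,
\[
\|\check p-p_{\mu_\omega}\|_1\ge\tfrac12\|p_{\mu_{\hat\omega}}-p_{\mu_\omega}\|_1
\ge c\kappa b\,\mathrm{Ham}\ge c\varepsilon_n.
\]

(b) Outside the sparse case, Lemma \ref{lem:lin} bounds the mean squared error by
$C\{n^{-1}+N_0^{-2s/(2s+1)}\}$. Either $KJ\ge1$, so that $N\asymp N_0$, or the second term is at most
the first. In both cases the bound is at most $C\varepsilon_n^2$.

In the sparse case, $\bar U_\ell+\Delta$ has mean $\int\chi_bp_\mu=p_\mu(t_0)+O(b^s)$. Its variance is
at most $C(n^{-1}+b^{2s})$, because $N_0\ell=Nb=b^{-2s}$. It remains to bound
\[
\frac{\bar S}{\hat\beta}-\Delta=\frac{(\bar S-\beta\Delta)+(\beta-\hat\beta)\Delta}{\hat\beta}.
\]
Lemma \ref{lem:lin} gives $|\Delta|\le C\ell^s$. By Lemma \ref{lem:cor}, the second moment of this
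expression is at most
\[
\frac C{\Lambda^2}\Big(\frac\Lambda{nK^2b}+b^{2s}+\ell^{2s}b^{1/20}\Big)\le Cb^{2s},
\]
where we used $N\le nK^2\Lambda$ and \eqref{eq:sparse}.
\end{proof}

\subsection*{B.9: Proof of Theorem \ref{thm:mon}}
\begin{proof}
Put $\hat D=\Leb\{t:\hat p(t)>1/2\}$. A time $t$ is misclassified only if
$|\hat p(t)-p_\mu(t)|\ge c|\mu(t)|$. For $\mu\in\Sigma_0$, Theorem \ref{thm:main}(b) and Chebyshev's
inequality give
\[
\E|\hat D-D(\mu)|\le\int_0^1\min\{1,C\varepsilon_n^2/\mu(t)^2\}\,dt
\le\int_0^1\Leb\{t:|\mu(t)|\le C\varepsilon_ny^{-1/2}\}\,dy\le C\varepsilon_n.
\]
This is the upper bound in (a). Part (b) follows from Markov's inequality by comparing
$\hat D_2-\hat D_1$ with $\delta$.

For the lower bounds, take $\mu_0$ and $\kappa$ from B.8. In Case 1 use the same $h$, and in Case 2 use
$h(t)=\kappa g\{1/2+(t-1/2)/b\}$. For small $c_0$, both choices have $\|h\|_s\le R/4$ and
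$h(1/2)=\kappa$. The function $\nu=\mu_0+h$ has slope between $R/4$ and $3R/4$. Hence
$\mu_0,\nu\in\Sigma_0$ and $D(\nu)-D(\mu_0)\ge\kappa/R\ge2c\varepsilon_n$. By B.8, the laws of $n$ records
under $\mu_0$ and $\nu$ are within $1/4$ in total variation. Assouad's lemma with $m=1$ completes (a).

For (c), give arm 1 the mean $R(t-t_1)/2$, with $t_1\in[0,1]$ chosen so that $D_1+\delta$ is the midpoint
of $D(\mu_0)=1/2$ and $D(\nu)$. This mean lies in $\Sigma_0$. Give arm 2 the mean $\mu_0$ or $\nu$. Let
$B$ be the event that the rule stops with at most $n$ patients per arm and declares ``not superior''. It is
determined by the first $n$ records of each arm and the rule's randomization. Under $\nu$ this verdict is
wrong, so $\Pr_\nu(B)\le1/10$ and $\Pr_{\mu_0}(B)\le1/10+1/4$. Under $\mu_0$ the other verdict has
probability at most $1/10$. So under $\mu_0$, the probability of stopping with at most $n$ patients per arm
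is at most $9/20$.
\end{proof}

\section*{Appendix C}

\noindent{\bf Hellinger distance.} We use the following standard properties; see, for example,
\citet[Section 2.4]{tsy}. Total variation distance is at most $H$. The square $H^2$ is subadditive over
independent components and does not increase under a measurable map. If two joint laws have the same
marginal for one component, then $H^2$ is the average of the conditional squared distances given that
component.

\medskip
\noindent{\bf Assouad's lemma} \citep[Theorem 2.12]{tsy}. {\it Let $P_\omega$, $\omega\in\{0,1\}^m$, be
probability laws. Suppose that $P_\omega$ and $P_{\omega'}$ are within $\alpha$ in total variation whenever
$\omega$ and $\omega'$ differ in one coordinate. Then every estimator $\hat\omega$ satisfies
$\max_\omega\E_\omega\sum_iI(\hat\omega_i\ne\omega_i)\ge m(1-\alpha)/2$.} Randomized estimators are covered
by adding an independent random variable to the data.

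\medskip
\noindent{\bf Plackett's identity} \citep{plackett}. {\it The density $f$ of a nondegenerate normal law with
covariance matrix $\Gamma$ satisfies
$\partial f/\partial\Gamma_{ik}=\partial^2f/\partial x_i\partial x_k$ for $i<k$, and
$\partial f/\partial\Gamma_{ii}=\frac12\,\partial^2f/\partial x_i^2$.}

\begin{thebibliography}{99}
\bibitem[Birg\'e(1999)]{birge}
Birg\'e, L. (1999). Interval censoring: a nonasymptotic point of view.
\emph{Mathematical Methods of Statistics}, 8, 285--298.

\bibitem[Cai and Yuan(2011)]{cai}
Cai, T.~T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled
functional data: phase transition. \emph{Annals of Statistics}, 39, 2330--2355.

\bibitem[Choi and Schervish(2007)]{choi}
Choi, T. and Schervish, M.~J. (2007). On posterior consistency in nonparametric regression problems.
\emph{Journal of Multivariate Analysis}, 98, 1969--1987.

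\bibitem[Groeneboom and Ketelaars(2011)]{gk}
Groeneboom, P. and Ketelaars, T. (2011). Estimators for the interval censoring problem.
\emph{Electronic Journal of Statistics}, 5, 1797--1845.

\bibitem[Hall et~al.(2008)]{hall}
Hall, P., M\"uller, H.-G., and Yao, F. (2008). Modelling sparse generalized longitudinal observations with
latent Gaussian processes. \emph{Journal of the Royal Statistical Society B}, 70, 703--723.

\bibitem[Leluc et~al.(2023)]{leluc}
Leluc, R., Portier, F., Segers, J., and Zhuman, A. (2023). Speeding up Monte Carlo integration: control
neighbors for optimal convergence. arXiv:2305.06151.

\bibitem[Li(2026)]{li}
Li, K. (2026). Generalized deep regression for repeated measurements. arXiv:2609.25605.

\bibitem[Patilea and Saidi(2026)]{patilea}
Patilea, V. and Saidi, M. (2026). Optimal estimation and goodness-of-fit testing of the mean for sparse
longitudinal functional data. arXiv:2609.19889.

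\bibitem[Plackett(1954)]{plackett}
Plackett, R.~L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika}, 41,
351--360.

\bibitem[Tsybakov(2009)]{tsy}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Xu and Ji(2014)]{xu}
Xu, Y. and Ji, Y. (2014). A latent Gaussian process model with application to monitoring clinical trials.
arXiv:1403.7853.

\bibitem[Zhang and Wang(2016)]{zhang}
Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond.
\emph{Annals of Statistics}, 44, 2281--2321.
\end{thebibliography}

\end{document}
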